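\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Direct Proof of the $1-\frac{1}{e}$ Threshold for Core Stability in Hedonic Expertise Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of the Threshold for Core Stability}
\institute{}
\maketitle

\begin{abstract}
In a hedonic expertise game, agents form teams of bounded size, and a team is valued by adding up the best expertise it has in each skill. Caskurlu, Kizilkaya and Ozen proved that a $(1-\frac1e)$-approximate core stable partition is computable in polynomial time, and that no larger constant is achievable unless $\sf P=NP$, even when all expertise levels are $0$ or $1$. Their hardness proof invokes Feige's theorem on maximum coverage, which in turn invokes the PCP theorem and the parallel repetition theorem. We give a short proof of the whole result whose only imported ingredient is the basic PCP theorem for 3SAT. The hardness follows from one reduction, analysed by showing that a sum of squares decreases. The argument needs no Label Cover instance, degree reduction or expander, and it also proves Feige's theorem on maximum coverage.
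\end{abstract}

\section{Introduction}
\label{Section:Intro}

\textit{Hedonic expertise games} (HEGs) were introduced by Caskurlu, Kizilkaya and Ozen \cite{HEG} to describe teams whose members make up for each other's weaknesses. For example, take two translators whose levels in \texttt{(French, German, Turkish)} are \texttt{(2, 0, 1)} and \texttt{(0, 2, 2)}. Together they reach level $2$ in all three languages, so each of them values their team at $6$. Given a limit on team sizes, one would like to divide the agents so that no group gains much by leaving to form a team of its own.

The main result of \cite{HEG} (Theorems 4 and 6 there) is that $1-\frac1e$ is the best factor within which this kind of stability can be reached in polynomial time, unless $\sf P=NP$. Both directions are deduced from classical theorems. The algorithm rests on the greedy bound of Nemhauser, Wolsey and Fisher \cite{NWF}, whose proof takes a few lines. The hardness rests on Feige's theorem \cite{Feige} that maximum coverage is $\sf NP$-hard to approximate within any constant above $1-\frac1e$. Nearly all of the difficulty lies in this second citation, and that is the part we simplify.

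\medskip

Feige starts from the PCP theorem \cite{ALMSS,AS}, which supplies only some small constant gap for 3SAT. He makes the formula regular, applies Raz's parallel repetition theorem \cite{Raz}, builds a proof system with many provers, attaches a partition gadget, and decodes a good cover into strategies for the provers. Later treatments \cite{BFF,CGKLL,Manurangsi} phrase the last steps as a reduction from Label Cover with small soundness. The most elementary route to such Label Cover instances that we know of is Moshkovitz's fortification \cite{Moshkovitz}; see also \cite{BVY,BSVV}. There, a game is made biregular, composed with extractors or expanders, and then repeated. The gadget and the decoding still have to follow.

We go from an arbitrary gap formula straight to the game, and we estimate the utility of a coalition without decoding it into strategies. The point is that the excess of this utility over $1-\frac1e$, suitably normalized, is controlled by a sum of squares. This sum can be bounded directly, using only the variance of an average of independent random variables.

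Several ingredients are borrowed. Our skills are a variant of Feige's partition gadget, in which a question is drawn independently for each possible answer, so that no list of provers is needed. Hiding a tested clause among many others goes back to Feige and Kilian \cite{FK}. The sum of squares is a form of the collision value of Dinur and Steurer \cite{DS}. The closest precursor of Lemma \ref{Lemma:Squares} is Moshkovitz's round-by-round induction with an additive error \cite{Moshkovitz}, of which Bavarian, Vidick and Yuen \cite{BVY} gave a weighted version. Discarding overused questions is standard, and so is the Poisson estimate (cf.\ \cite{LeCam}) in Lemma \ref{Lemma:Gap}. Our contribution is the direct construction, and an analysis that runs this induction on the coalition itself.

\medskip

\noindent \textbf{Contributions and Organization} In Section \ref{Section:Model}, we recall the model and state the PCP theorem, which is the only result that we import.

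In Section \ref{Section:Approximation}, we prove that for every constant $\epsilon>0$, no polynomial-time algorithm finds a $(1-\frac1e+\epsilon)$-approximate core stable partition unless $\sf P=NP$, even with expertise levels in $\{0,1\}$. We then prove that $1-\frac1e$ is achievable in all HEGs. This second argument is the known one, written out in full.

In Section \ref{Section:Conclusion}, we record the consequence for maximum coverage and discuss the size of the reduction.

\section{Model and Background}
\label{Section:Model}

An HEG consists of finite sets $N$ of \textit{agents} and $S$ of \textit{skills}, an \textit{expertise} $e_i(s)\ge0$ for every $i\in N$ and $s\in S$, and a positive integer $\kappa$. It is a \textit{$(0,1)$-HEG} if every $e_i(s)$ is $0$ or $1$. A \textit{coalition} is a set of at most $\kappa$ agents. The \textit{joint utility} of $C\subseteq N$ is
\[
U(C)=\sum_{s\in S}\max_{i\in C}e_i(s),
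\]
where an empty maximum is $0$. The algorithm uses the following consequence of this formula.

\begin{observation}\label{Observation:Gain}
For all $C,X\subseteq N$, we have
\[
U(C)-U(X)\le\sum_{i\in C}\bigl(U(X\cup\{i\})-U(X)\bigr).
\]
\end{observation}

Indeed, this holds skill by skill: the best member of $C$ in a skill already makes up the shortfall of $X$ in that skill, and the other terms are non-negative.

\subsection{Stability \& Gap Formulas}

By a \textit{partition} $\pi$ we mean a partition of $N$ into coalitions, and $\pi(i)$ is the coalition of agent $i$. Let $0<\alpha\le1$.

\medskip

\begin{compactitem}
\item A non-empty coalition $C$ \textit{$\alpha$-approximately blocks} $\pi$ if $U(\pi(i))<\alpha\, U(C)$ for every $i\in C$.
\item If there is no such coalition, then $\pi$ is \textit{$\alpha$-approximate core stable (CS)}.
\end{compactitem}

\medskip

A \textit{formula} is a non-empty list of clauses, each a disjunction of three literals, not necessarily distinct. It is \textit{$\eta$-far} if every assignment violates at least an $\eta$ fraction of the clauses. A variable may occur any number of times.

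\medskip

\noindent\textbf{PCP Theorem \cite{ALMSS,AS}.} \textit{There is a constant $\eta\in(0,1)$ for which it is $\sf NP$-hard to distinguish satisfiable formulas from $\eta$-far formulas.}

\section{Approximating Core Stable Partitions}
\label{Section:Approximation}

We treat the hardness first. We construct a game with weighted skills, and remove the weights in the proof of Theorem \ref{Theorem:Hardness}. Given a constant $\delta>0$, choose positive integers $t$, $K$ and $n$, in this order, such that
\[
(1-\eta/3)^t\le\delta,\qquad 2^t/K\le\delta,\qquad 2^tK^2/\sqrt n\le\delta .
\]

Let $F$ be a formula with $m$ clauses. A \textit{table} is a $t\times n$ array of clauses of $F$, with repetitions allowed. Draw a uniformly random table $T$. In each row $j$, independently, pick one of the $3n$ literal occurrences uniformly, and let $c_j$ be its clause and $x_j$ its variable. We write $x=(x_1,\ldots,x_t)$, and $a(x)=(a(x_1),\ldots,a(x_t))$ for an assignment $a$. The game is as follows.

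\medskip

\begin{compactitem}
\item[--] An agent is a pair consisting of a table and an assignment to its variables that satisfies all of its clauses. The size bound $\kappa=m^{tn}$ is the number of tables.

\item[--] To generate a skill, draw $x$ as above. Then, independently for each $b\in\{0,1\}^t$, draw a table $T_b$ from the conditional distribution of $T$ given $x$. Each outcome $s=(x,(T_b)_b)$ of positive probability is a skill, and its weight $w(s)$ is that probability.

\item[--] The skill $(x,(T_b)_b)$ is \textit{held} by the agents $(T_b,a)$ with $b\in\{0,1\}^t$ and $a(x)=b$.
\end{compactitem}

\medskip

Each pair $(x,T_b)$ is distributed as $(x,T)$. In particular, $T_b$ is a uniformly random table, and it contains the variables $x_1,\ldots,x_t$. Let $w(C)$ be the total weight of the skills held by at least one member of $C$.

The first lemma says that when $F$ is $\eta$-far, the answers $a(x)$ given by a coalition are spread over many strings $b$. We reveal $x$ one variable at a time. At each step the more popular answers form an assignment. That assignment violates many clauses, which forces some of the agents to disagree with it.

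\begin{lemma}\label{Lemma:Squares}
Let $F$ be $\eta$-far, and let $C$ be a coalition with at most $K$ agents on each table. For $0\le j\le t$ and $b\in\{0,1\}^j$, put
\[
W_b=\bigl|\{a:(T,a)\in C,\ (a(x_1),\ldots,a(x_j))=b\}\bigr|
\]
and $p_b=\Ex[W_b\mid x_1,\ldots,x_j]$. Then $\Ex\sum_{b\in\{0,1\}^t}p_b^2\le2\delta$.
\end{lemma}

\begin{proof}
Fix $1\le j\le t$ and $b\in\{0,1\}^{j-1}$, and condition on $x_1,\ldots,x_{j-1}$ until the last paragraph. Row $j$ and the pick in it keep their distribution, while $W_b\in[0,K]$ becomes a function of $T$ with mean $p_b$. For any function $f=f(c_j,x_j)$ with values in $[0,1]$, the quantity $\Ex[f\mid T]$ is an average of $n$ independent $[0,1]$-valued variables, one for each entry of row $j$. Its standard deviation is at most $1/(2\sqrt n)$, so
\begin{equation}\label{Eq:Sampling}
\Ex[W_bf]=p_b\,\Ex f+\Ex\bigl[W_b\,(\Ex[f\mid T]-\Ex f)\bigr]\le p_b\,\Ex f+\frac{K}{2\sqrt n}.
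\end{equation}

Both $p_{b0}$ and $p_{b1}$ are functions of $x_j$, and their sum is $\Ex[W_b\mid x_j]$. Let $h=\max(p_{b0},p_{b1})$. Taking $f=h/K$ in \eqref{Eq:Sampling} gives
\begin{equation}\label{Eq:Square}
\Ex[p_{b0}^2+p_{b1}^2]\le\Ex[(p_{b0}+p_{b1})h]=\Ex[W_bh]\le p_b\,\Ex h+\frac{K^2}{2\sqrt n}.
\end{equation}

Define an assignment $g$ to the variables of $F$ by letting $g(y)$ be a bit $\beta$ that maximizes $p_{b\beta}$ when $x_j=y$. Every agent on $T$ satisfies $c_j$. Hence, if $g$ violates $c_j$, each of these agents disagrees with $g$ on at least one of the three occurrences in $c_j$, which are equally likely to be picked. Let $f=2/3$ if $g$ violates $c_j$, and $f=1$ otherwise. Since $F$ is $\eta$-far, $\Ex f\le1-\eta/3$, and \eqref{Eq:Sampling} gives
\begin{equation}\label{Eq:Majority}
\Ex h=\Ex[W_{b\,g(x_j)}]\le\Ex[W_bf]\le(1-\eta/3)\,p_b+\frac{K}{2\sqrt n}.
\end{equation}

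As $p_b\le K$, inequalities \eqref{Eq:Square} and \eqref{Eq:Majority} yield $\Ex[p_{b0}^2+p_{b1}^2]\le(1-\eta/3)p_b^2+K^2/\sqrt n$. Now sum over $b$ and remove the conditioning. The numbers $\Phi_j=\Ex\sum_{b\in\{0,1\}^j}p_b^2$ satisfy
\[
\Phi_0=(|C|/\kappa)^2\le1,\qquad \Phi_j\le(1-\eta/3)\,\Phi_{j-1}+2^{j-1}K^2/\sqrt n .
\]
Therefore $\Phi_t\le(1-\eta/3)^t+2^tK^2/\sqrt n\le2\delta$. \qed
\end{proof}

Given $x$, such a coalition has many small independent chances of holding a random skill, and on average these chances add up to at most $1$. This is where the constant $1-\frac1e$ comes from.

\begin{lemma}\label{Lemma:Gap}
If $F$ is satisfiable, then some coalition holds every skill. If $F$ is $\eta$-far, then $w(C)\le1-\frac1e+3\delta$ for every coalition $C$.
\end{lemma}

\begin{proof}
If $\sigma$ satisfies $F$, take on each table the agent given by the restriction of $\sigma$. These $\kappa$ agents hold every skill $(x,(T_b)_b)$, since the agent on $T_{\sigma(x)}$ holds it.

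Now let $F$ be $\eta$-far, and let $C$ be a coalition. At most a $1/K$ fraction of the tables carry more than $K$ members of $C$. Delete all members on these tables. Each of the $2^t$ tables $T_b$ is uniform, so $w(C)$ drops by at most $2^t/K\le\delta$. It remains to prove $w(C)\le1-\frac1e+2\delta$ for the reduced coalition, to which Lemma \ref{Lemma:Squares} applies.

Given $x$, the events ``$C$ contains an agent $(T_b,a)$ with $a(x)=b$'', for $b\in\{0,1\}^t$, are independent. Their probabilities are $q_b=\Pr[W_b\ge1\mid x]\le p_b$. So the conditional probability that no member of $C$ holds the skill is
\[
\prod_b(1-q_b)\ \ge\ \prod_b e^{-q_b}-\sum_bq_b^2\ \ge\ e^{-\sum_bp_b}-\sum_bp_b^2 .
\]
For the first inequality, replace the factors one at a time: they all lie in $[0,1]$, and $0\le e^{-q}-(1-q)\le q^2$ for $q\in[0,1]$. Finally, $\Ex\sum_bp_b=|C|/\kappa\le1$. Averaging over $x$, we obtain $1-w(C)\ge\frac1e-2\delta$ from the convexity of the exponential and Lemma \ref{Lemma:Squares}. \qed
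\end{proof}

\begin{theorem}\label{Theorem:Hardness}
Let $0<\epsilon\le\frac1e$ be a constant. Unless $\sf P=NP$, no polynomial-time algorithm finds a $(1-\frac1e+\epsilon)$-approximate CS partition of every $(0,1)$-HEG.
\end{theorem}

\begin{proof}
Let $\alpha=1-\frac1e+\epsilon$, and take $\delta<\epsilon/4$ with $1/\delta$ a positive integer. The construction has at most $8^{tn}\kappa$ agents, and its skill set $S$ has size at most $(3m)^t\kappa^{2^t}$. The weights can be computed exactly by listing the $\kappa(3n)^t$ equally likely choices of a table and its picks. As $t$ and $n$ are constants, all of this takes polynomial time.

Let $Q=|S|/\delta$, and replace each skill $s$ by $\lceil Qw(s)\rceil$ copies. Give an agent expertise $1$ in the copies of the skills she holds, and $0$ elsewhere. In the resulting $(0,1)$-HEG, every coalition satisfies
\[
Qw(C)\le U(C)\le Q(w(C)+\delta).
\]

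Let $\pi$ be an $\alpha$-approximate CS partition of this game, and apply Lemma \ref{Lemma:Gap}. If $F$ is satisfiable, some coalition has utility at least $Q$. It does not $\alpha$-approximately block $\pi$, so $\max_{C\in\pi}U(C)/Q\ge\alpha$. If $F$ is $\eta$-far, this maximum is at most $1-\frac1e+4\delta<\alpha$. Comparing it with a fixed rational number between these two bounds tells the cases apart. By the PCP theorem, a polynomial-time algorithm for finding $\pi$ would therefore give $\sf P=NP$. \qed
\end{proof}

We turn to the matching algorithm, which is that of \cite{HEG}. It removes one coalition at a time, as Farrell and Scotchmer \cite{FS} do, and its analysis is the greedy calculation of \cite{NWF}.

\begin{theorem}\label{Theorem:Algorithm}
Every HEG has a $(1-\frac1e)$-approximate CS partition, and one is computable in polynomial time.
\end{theorem}

\begin{proof}
Start with an empty coalition, and keep adding an unassigned agent who raises its utility the most, until it has $\kappa$ members or no agent is left. Repeat until everyone is assigned. This takes polynomially many additions and comparisons.

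Let $C$ be any non-empty coalition, and let $D$ be the first coalition formed that meets $C$. It suffices to show that $U(D)\ge(1-\frac1e)U(C)$, since an agent of $C\cap D$ then prevents $C$ from $(1-\frac1e)$-approximately blocking. All of $C$ was unassigned when $D$ was started. If $|D|<\kappa$, then $C\subseteq D$ and $U(D)\ge U(C)$.

Otherwise, consider any of the $\kappa$ steps that built $D$, and let $X$ be the part built before that step. Each member of $C$ is in $X$ or is still available. By Observation \ref{Observation:Gain}, the step gains at least $(U(C)-U(X))/\kappa$. Hence $U(C)-U(D)\le(1-1/\kappa)^\kappa\,U(C)\le U(C)/e$. \qed
\end{proof}

\section{Concluding Remarks and Future Directions}
\label{Section:Conclusion}

Theorems \ref{Theorem:Hardness} and \ref{Theorem:Algorithm} together are the main result of \cite{HEG}, derived here from the PCP theorem alone. If each agent is read as the set of skill copies she holds, the same reduction proves Feige's theorem on maximum coverage \cite{Feige}: for every constant $\epsilon>0$, it is $\sf NP$-hard to distinguish set systems in which some $\kappa$ sets cover everything from those in which any $\kappa$ sets cover less than a $1-\frac1e+\epsilon$ fraction, where $\kappa$ is part of the input and $\epsilon\le\frac1e$.

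The short analysis is paid for in the size of the instance. We use all tables, so the degree of the polynomial running time grows polynomially in $1/\epsilon$. This does not matter for constant $\epsilon$, but the argument as given does not yield the logarithmic hardness of set cover \cite{DS,Feige}. It would be interesting to know whether a much smaller family of tables admits an equally short analysis.

\begin{thebibliography}{99}

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\textit{J. ACM}, 45(3):501--555, 1998.

\bibitem{AS}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: A new characterization of NP.
\textit{J. ACM}, 45(1):70--122, 1998.

\bibitem{BFF}
S.~Barman, O.~Fawzi, and P.~Ferm\'e.
Tight approximation guarantees for concave coverage problems.
arXiv:2010.00970, 2020.

\bibitem{BVY}
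M.~Bavarian, T.~Vidick, and H.~Yuen.
Parallel repetition via fortification: analytic view and the quantum case.
arXiv:1603.05349, 2016.

\bibitem{BSVV}
A.~Bhangale, R.~Saptharishi, G.~Varma, and R.~Venkat.
On fortification of projection games.
arXiv:1504.05556, 2015.

\bibitem{HEG}
B.~Caskurlu, F.~E. Kizilkaya, and B.~Ozen.
Hedonic expertise games.
arXiv:2011.01778, 2020.

\bibitem{CGKLL}
V.~Cohen-Addad, A.~Gupta, A.~Kumar, E.~Lee, and J.~Li.
Tight FPT approximations for $k$-median and $k$-means.
arXiv:1904.12334, 2019.

\bibitem{DS}
I.~Dinur and D.~Steurer.
Analytical approach to parallel repetition.
In \textit{STOC}, 2014. arXiv:1305.1979.

\bibitem{FS}
J.~Farrell and S.~Scotchmer.
Partnerships.
\textit{Quarterly Journal of Economics}, 103(2):279--297, 1988.

\bibitem{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\textit{J. ACM}, 45(4):634--652, 1998.

\bibitem{FK}
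U.~Feige and J.~Kilian.
Two-prover protocols---low error at affordable rates.
\textit{SIAM J. Comput.}, 30(1):324--346, 2000.

\bibitem{LeCam}
L.~Le~Cam.
An approximation theorem for the Poisson binomial distribution.
\textit{Pacific J. Math.}, 10(4):1181--1197, 1960.

\bibitem{Manurangsi}
P.~Manurangsi.
Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem).
arXiv:1910.11850, 2019.

\bibitem{Moshkovitz}
D.~Moshkovitz.
Parallel repetition from fortification.
In \textit{FOCS}, 2014. Corrected version: ECCC TR14-054, revision 2, 2015.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\textit{Math. Programming}, 14:265--294, 1978.

\bibitem{Raz}
R.~Raz.
A parallel repetition theorem.
\textit{SIAM J. Comput.}, 27(3):763--803, 1998.

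\end{thebibliography}

\end{document}
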